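\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Reg}{\operatorname{Reg}}

\begin{document}

\title{Shapley Modality Selection in Gaussian Regression\\ Needs a Quasi-Polynomial Budget in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conformal Shapley intervals rank modalities by an upper quantile of their Shapley values, with the aim that the top $q$ perform nearly as well as the best $q$. We determine, to first order in the exponent, how many modalities must be kept for this to hold in the worst case. The setting is linear-Gaussian regression with arbitrarily many scalar modalities, signal variance at most one, a fixed bound $\kappa>1$ on the condition number, Bayes predictors and exact quantiles. Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and keep $q^s$ modalities, where $d<s<d+1$ and $d\ge1$ is an integer. As $q\to\infty$, every rule that sees only the input-averaged intervals loses at least $\rho^{2d}-o(1)$ of explained variance on some model, while ranking by mean Shapley value loses at most $4\rho^{2d}+o(1)$. For a loss $\gamma\to0$ with $\log(1/\gamma)=q^{o(1)}$, the necessary and sufficient budget is $q^{(1+o(1))\log(1/\gamma)/(2\log(1/\rho))}$. With a noisy response, ranking by the averaged upper endpoint doubles this exponent. The first lower bound also holds for the population utility of the set ranked highest at a test input.
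\end{abstract}

\section{Introduction}

When modalities are expensive to collect, it is natural to score each one and keep the highest scorers. Shapley values are a popular score because they account for the other modalities present \citep{lundberg2017,he2024}. \citet{chandy2026} add uncertainty to this score. They construct an interval for each instance-level Shapley value and select the $q$ modalities with the largest upper endpoints, either at a test input or after averaging over inputs. For linear-Gaussian regression with a general covariance matrix, they state a near-optimality theorem that has no term for dependence between modalities.

Small examples already show that the top $q$ Shapley values need not identify the best $q$ correlated predictors \citep{ma2020,fryer2021}. They leave open the obvious remedy, which is to require a well-conditioned design and keep more than $q$ modalities. This remedy works for forward selection: $\lceil\kappa q\log(1/\gamma)\rceil$ steps come within $\gamma$ of the best $q$-subset. We therefore ask: \emph{how large a budget does selection by Shapley intervals need in order to compete with the best $q$ modalities?}

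We show that no polynomial in $q$ and $1/\gamma$ suffices, for any fixed $\kappa>1$, even with Bayes predictors and exact quantiles. For scalar modalities and large $q$, the minimax regret follows a staircase, which we determine within a factor of four. Each additional factor of $q$ in the budget buys the accuracy of one more iteration of the conjugate gradient method. The lower bound holds for every rule that uses only the averaged intervals, even at all confidence levels at once. The upper bound is attained by ranking their midpoints. When the response is noisy, ranking their upper endpoints needs essentially the square of that budget.

The lower bound comes from a chain of suppressor groups. The last group is useful only if each of $d$ earlier layers is sampled unevenly. A good subset can be uneven in every layer, whereas a random coalition is almost balanced in each. For the upper bound, we show that the first $d$ Krylov vectors of the least squares problem nearly vanish on modalities with small Shapley values.

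\section{Background}

\subsection{Shapley Values}

Draw $t$ uniformly from $[0,1]$. Given $t$, let $R\subseteq[p]$ contain each index independently with probability $t$. By \citet{owen1972}, the Shapley value of player $j$ in a game $F$ equals
\[
\E_R\bigl[F(R\cup j)-F(R\setminus j)\bigr].
\]
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product of functions of the input, and $|\cdot|$ for Euclidean and operator norms and for cardinality. The letter $K$ denotes constants that depend only on $\kappa$ and may change between occurrences.

\subsection{Multimodal Regression}

\begin{assumption}[Well-conditioned linear-Gaussian model]\label{as}
For some $p$, we have $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$ and $Y=f(X)+\sigma\xi$, where $f(X)=\beta^\top X$ and $\xi\sim\mathcal N(0,1)$ is independent of $X$. Moreover $\|f\|\le1$, and $\Sigma$ has condition number at most $\kappa$.
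\end{assumption}

Each coordinate is a modality. These models satisfy the linear-Gaussian assumption of \citet{chandy2026} with the identity feature map. Throughout, $\kappa>1$ and $\sigma\ge0$ are fixed, and
\[
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
Put $b=\Sigma\beta$, and let $\beta(S)$ be $\Sigma_{SS}^{-1}b_S$ padded with zeros. The Bayes predictor from the modalities in $S$ is $\mu_S(x)=\beta(S)^\top x$. Under squared loss, its value and population utility are
\[
\mathrm{val}(x,y;S)=y^2-(y-\mu_S(x))^2,\qquad v(S)=\E\,\mathrm{val}(X,Y;S)=\|\mu_S\|^2.
\]

\subsection{Conformal Shapley Intervals}

Let $\varphi_j(x,y)$ be the Shapley value of $\mathrm{val}(x,y;\cdot)$, and let $\bar\varphi_j=\E\varphi_j(X,Y)$. The endpoints of a conformal Shapley interval estimate conditional quantiles of $\varphi_j(X,Y)$ given $X$. We study the quantiles themselves, so none of our lower bounds is caused by estimation error.

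Set $\Delta_j=\mu_{R\cup j}-\mu_{R\setminus j}$ and $\psi_j=\E_R\Delta_j$. Thus $\psi_j$ is the conditional SHAP value of the prediction. The function
\begin{equation}\label{eq:phi}
\varphi_j(x,y)=\E_R\bigl[\Delta_j(x)\{2y-\mu_{R\cup j}(x)-\mu_{R\setminus j}(x)\}\bigr]
\end{equation}
is affine in $y$ with slope $2\psi_j(x)$. Let $z_\tau$ be the standard normal $\tau$-quantile. The conditional $\tau$-quantile of $\varphi_j$ and its average over inputs are therefore
\begin{equation}\label{eq:quant}
h_j^\tau(x)=\varphi_j(x,f(x))+2\sigma z_\tau|\psi_j(x)|,\qquad
H_j^\tau=\E h_j^\tau(X)=\bar\varphi_j+\omega\|\psi_j\|,
\end{equation}
where $\omega=\sqrt{8/\pi}\,\sigma z_\tau$. Each $\Delta_j$ is an orthogonal projection of $f$, so $\bar\varphi_j=\E_R\|\Delta_j\|^2=\langle\psi_j,f\rangle$. Cauchy--Schwarz and Shapley efficiency give
\begin{equation}\label{eq:basic}
0\le\bar\varphi_j\le\|\psi_j\|\le\sqrt{\bar\varphi_j},\qquad
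\E|\varphi_j(X,f(X))|\le2\sqrt{\bar\varphi_j},\qquad
\sum_j\bar\varphi_j\le1.
\end{equation}

\section{Selection with an Enlarged Budget}

\subsection{Selection Rules and Regret}

A rule returns a set $\hat S$ of at most $m$ modalities, where $m\ge q$. Its regret is
\[
\Reg=\max_{|S|\le q}v(S)-\E\,v(\hat S).
\]
Worst-case regret is the supremum over all models satisfying Assumption~\ref{as}. Three rules keep the $m$ highest scores, breaking ties arbitrarily and discarding nonpositive scores:
\begin{itemize}
\item the \emph{mean rule} uses $\bar\varphi_j$;
\item the \emph{local upper rule} uses $h_j^\tau(X)$ at a random test input, with $\tau\ge1/2$;
\item the \emph{global upper rule} uses $H_j^\tau$, with $\tau\ge1/2$.
\end{itemize}
With $m=q$ and $\tau=1-\alpha/(2m)$, the last two are the rules proposed in Sections 3.3 and 5.1 of \citet{chandy2026}. As in their proofs, we judge a selected set by its population utility. For the local rule this is performance on a fresh observation, which differs from the loss at the input used for selection.

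More generally, an \emph{interval rule} is any map, possibly randomized, from the array $(H_j^\tau)_{j\in[p],\,\tau\in(0,1)}$ to a set of size at most $m$. The global upper rule is one. So is the mean rule, because $\bar\varphi_j=H_j^{1/2}$.

\subsection{A Chain of Suppressors}\label{sec:chain}

Fix positive integers $d,a$ and $r\le N$. Partition the modalities into a group $A$ of size $a$, groups $C_1,\dots,C_d$ of size $r$, and groups $B_1,\dots,B_d$ of size $N$. Write $C=\bigcup_iC_i$ and $e_G=\mathbf 1_G/\sqrt{|G|}$. Let
\[
\epsilon=\frac{\kappa-1}{\kappa+1},\qquad g=\sqrt{1-\epsilon^2},\qquad\text{so that}\qquad\frac{1-g}{1+g}=\rho^2.
\]
Choose an acute angle $\theta_1$ with $\cot^2\theta_1=g$, and set $\theta_i=\pi/4$ for $2\le i\le d$. The vectors
\[
u_i=\cos\theta_i\,e_{C_i}-\sin\theta_i\,e_{B_i},\qquad
u_i'=\sin\theta_i\,e_{C_i}+\cos\theta_i\,e_{B_i}\quad(i\le d),\qquad u_{d+1}=e_A
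\]
are orthonormal. The \emph{chain model} is
\[
\Sigma=I+J,\qquad J=\epsilon\sum_{i=1}^d\bigl(u_i'u_{i+1}^\top+u_{i+1}u_i'^\top\bigr),\qquad f_0(X)=u_1^\top X.
\]
Here $\Sigma$ is a correlation matrix with spectrum $\{1-\epsilon,1,1+\epsilon\}$, so its condition number is $\kappa$. Also $\Sigma_{AA}=I$. Since $Ju_1=0$, we have $b=u_1$ and $\|f_0\|=1$.

Group $C_1$ measures the signal with noise. Each later $C_i$ helps to remove the noise in the preceding measurement, and $A$ does so for $C_d$.

\section{Theoretical Guarantees}

The benefit of $A$ does not depend on the group sizes, but its Shapley values decay like $r^{-d}$.

\begin{lemma}[A Useful Group with Small Shapley Values]\label{lem:chain}
In the chain model, $v(C\cup A)-v(C)=\rho^{2d}$. For every $j\in A$,
\[
\bar\varphi_j\le\frac{\delta}{a}\quad\text{and}\quad\|\psi_j\|\le\frac{\delta}{\sqrt a},\qquad\text{where }\delta=(K/r)^d.
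\]
\end{lemma}

Adding weak modalities that outrank or imitate the members of $A$ gives the lower bound.

\begin{theorem}[Lower Bounds on Regret]\label{thm:lower}
For every $\kappa>1$ and $\eta\in(0,1)$ there is $c=c(\kappa,\eta)>0$ with the following property. For all integers $d\ge1$ and $m\ge q$, the worst-case regret under Assumption~\ref{as} is at least $(1-\eta)\rho^{2d}$
\begin{enumerate}
\item[(a)] for every interval rule, if $m\le q(cq/d)^d$;
\item[(b)] for the local upper rule, if $m\le q(cq/d)^d$;
\item[(c)] for the global upper rule, if $\sigma z_\tau\ge\eta$ and $m\le q(cq/d)^{2d}$.
\end{enumerate}
The models that witness these bounds have $p=O_{\kappa,\eta}(dm\rho^{-2d})$ modalities.
\end{theorem}

The regression proof of \citet{chandy2026} treats the utility as additive and bounds the regret by a sum of interval widths. Additivity holds for diagonal $\Sigma$, but not in general. Taking $\sigma=0$, $d=1$ and $m=q\ge1/c$ in part (b) gives intervals of width zero and regret at least $(1-\eta)\rho^2$. A guarantee in terms of widths must therefore include a dependence term. Theorem~\ref{thm:lower} shows that, for large $q$, such a term survives every polynomial enlargement of the budget.

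The next result shows that the chain is essentially the worst example.

\begin{theorem}[Upper Bounds on Regret]\label{thm:upper}
Let $n=m$ for the mean rule and $n=\sqrt m$ for the global upper rule. Under Assumption~\ref{as}, for every integer $d\ge1$,
\[
\Reg\le\Bigl(2\rho^d+\{K(d+\log n)\}^{d+1}\sqrt{q^d/n}\Bigr)^2.
\]
If the modalities are instead blocks of coordinates of arbitrary dimensions, the same bound holds with $2\rho^d$ replaced by $K\varrho^d$, for some $\varrho=\varrho(\kappa)<1$.
\end{theorem}

\begin{corollary}[Regret Staircase and Required Budget]\label{cor}
Under Assumption~\ref{as}, with $\kappa>1$ fixed, the following hold as $q\to\infty$.
\begin{enumerate}
\item[(a)] Fix an integer $d\ge1$ and $s\in(d,d+1)$, and let $m=\lfloor q^s\rfloor$. The minimax regret over interval rules and the worst-case regret of the mean rule both lie in
\[
[\rho^{2d}-o(1),\ 4\rho^{2d}+o(1)].
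\]
\item[(b)] Let $\gamma\to0$ with $\log(1/\gamma)=q^{o(1)}$, and let $m^\star$ be the least budget $m\ge q$ with worst-case regret at most $\gamma$. For the mean rule, and for the best interval rule,
\begin{equation}\label{eq:budget}
\frac{\log m^\star}{\log q}=(1+o(1))\,\frac{\log(1/\gamma)}{2\log(1/\rho)}.
\end{equation}
For the local upper rule, the right side is a lower bound. For the global upper rule with $\sigma>0$, fixed $\alpha\in(0,1)$ and $\tau=1-\alpha/(2m)$, equation \eqref{eq:budget} holds with the right side doubled.
\end{enumerate}
\end{corollary}

For example, regret $1/q$ requires $\exp(\Theta_\kappa(\log^2q))$ modalities from the best interval rule. For large $\kappa$, the coefficient $1/(2\log(1/\rho))$ is about $\sqrt\kappa/4$. The proofs for the global upper rule also apply to the score $\|\psi_j\|$, so ranking by mean absolute conditional SHAP value has the doubled exponent too.

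These budgets are not forced by the subset selection problem. Given a current set $S$, let $c_j=\langle X_j,f-\mu_S\rangle$. Adding $j$ gains at least $c_j^2/\lambda_{\max}(\Sigma)$, and adding an optimal set $S^\star$ gains at most $\sum_{j\in S^\star}c_j^2/\lambda_{\min}(\Sigma)$. Each step of forward selection thus removes at least a fraction $1/(\kappa q)$ of the regret, and $\lceil\kappa q\log(1/\gamma)\rceil$ steps suffice. This argument is standard \citep{shalev2010,das2011}.

All proofs are in Appendix~\ref{app}.

\section{Related Work}

Our results connect Shapley-based selection with the spectral analysis of least squares. We know of no earlier bounds that determine the budget of a Shapley ranking in terms of the condition number.

\paragraph{Modality selection and Shapley intervals.}
\citet{cheng2022} and \citet{he2024} analyze greedy selection and Shapley scores under independence or approximate independence assumptions. \citet{watson2023} apply split conformal inference to Shapley values. \citet{chandy2026} use the conditional method of \citet{gibbs2025} and propose the upper rules studied here.

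\paragraph{Limitations of Shapley rankings.}
Up to normalization, $\bar\varphi_j$ is the LMG importance of linear regression \citep{gromping2007}. The closest negative results are those of \citet{ma2020} and \citet{fryer2021}. Their examples with three or four predictors show that a redundant variable can rank first, and that a variable useful only in combination can rank last. Our group $A$ is of the second kind. What is new is that it stays hidden from budgets of order $q^{d+1}$ at any fixed condition number above one, and that the resulting loss is extremal within a factor of four. Recent work treats the different goals of detecting redundancy \citep{zheng2026} and stabilizing rankings under collinearity \citep{caraker2026}.

\paragraph{Tools from optimization and sampling.}
Restricted to the group averages in $C\cup A$, our covariance matrix is tridiagonal, like the classical hard instances for first-order methods \citep{nesterov2004}. The groups $B_i$ are what conceal its last layer from random coalitions. The Chebyshev step in the upper bound is the usual analysis of conjugate gradients, and underlies the decay estimates of \citet{demko1984}. To pass from subsets to Krylov vectors we use the determinantal expectation formula of \citet{mutny2020}.

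\section{Conclusion}

In well-conditioned Gaussian regression, a large enough budget makes the mean Shapley ranking near-optimal, however many modalities there are. In the regime of Corollary~\ref{cor}(b), that budget is quasi-polynomial, and no use of the averaged intervals improves its leading exponent. With a noisy response, ranking by their upper endpoints doubles the exponent.

Three questions remain open. The constant in the staircase lies between one and four. For vector-valued modalities we obtain the order of the exponent but not its coefficient. Finally, for the local upper rule we prove only a lower bound, and we do not treat arbitrary rules that see the intervals at individual inputs.

\appendix
\section{Theoretical Proofs}\label{app}

\subsection{The Chain Model}

For a diagonal matrix $T$ with $|JT|<1$, define $w(T)=(I+JT)^{-1}b$. If $D$ is the diagonal indicator matrix of a set $S$, the equation $w+JDw=b$ gives
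\begin{equation}\label{eq:w}
\beta(S)=Dw(D),\qquad w_j(D)=\langle X_j,f-\mu_S\rangle\quad(j\notin S).
\end{equation}
Also $|(I+JD)^{-1}|\le1/(1-\epsilon)\le\kappa$. If $T_{jj}=0$ and $T^+=T+e_je_j^\top$, then
\begin{equation}\label{eq:res}
\Psi(T):=T^+w(T^+)-Tw(T)=w_j(T)\,(I+T^+J)^{-1}e_j.
\end{equation}
Indeed, $T^+(I+JT^+)^{-1}=(I+T^+J)^{-1}T^+$, so the difference equals $(I+T^+J)^{-1}(T^+-T)w(T)$. These identities hold for every linear signal on the chain design.

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
\emph{Step 1: the gain from $A$.} Put $U_i=u_i^\top X$ and $W_i=u_i'^\top X$. The variable $U_1$ and the pairs $(W_1,U_2),\dots,(W_d,U_{d+1})$ are mutually independent. All variances are one, and each pair has correlation $\epsilon$. Contrasts within groups are independent of all these variables. For predicting $f_0=U_1$, observing $C$ is therefore equivalent to observing
\[
O_i=U_i+\tan\theta_i\,W_i,\qquad i=1,\dots,d,
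\]
and observing $A$ adds $U_{d+1}$.

Let $V_i=\Var(W_i\mid O_{i+1},\dots,O_d)$. Since $U_i$ is independent of $(W_i,O_{i+1},\dots,O_d,U_{d+1})$,
\[
\Var(U_i\mid O_i,\dots,O_d)=\frac{V_i}{V_i+\cot^2\theta_i}.
\]
For $i\ge2$, the variable $W_{i-1}$ is $\epsilon U_i$ plus independent noise of variance $g^2$. Hence
\[
V_{i-1}=g^2+\frac{\epsilon^2V_i}{V_i+1}=\frac{V_i+g^2}{V_i+1}.
\]
The same formulas hold for the variances $V_i'$ obtained by also conditioning on $U_{d+1}$. The initial values are $V_d=1$ and $V_d'=g^2$. Downward induction gives $(V_i,V_i')=(gy_i,g/y_i)$, where
\[
y_d=\frac1g,\qquad y_{i-1}=\frac{y_i+g}{gy_i+1},\qquad
\frac{y_{i-1}-1}{y_{i-1}+1}=\rho^2\,\frac{y_i-1}{y_i+1}.
\]
Since $(y_d-1)/(y_d+1)=\rho^2$, we conclude that
\[
v(C\cup A)-v(C)=\frac{V_1}{V_1+g}-\frac{V_1'}{V_1'+g}=\frac{y_1-1}{y_1+1}=\rho^{2d}.
\]

\emph{Step 2: reduction to sampling fractions.} Fix $j\in A$, and call $\{j\}$, $A\setminus j$, the $C_i$ and the $B_i$ cells. Let $D$ indicate $R\setminus j$, and obtain $T$ by averaging the diagonal of $D$ over each cell.

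The vector $w(D)=b-JDw(D)$ is constant on cells, and $Jx$ depends only on the cell sums of $x$. Therefore $JDw(D)=JTw(D)$, which gives $w(D)=w(T)$. Likewise $w(D^+)=w(T^+)$. Since $\E[D\mid T]=T$, equations \eqref{eq:w} and \eqref{eq:res} yield
\[
\psi_j=(\E\Psi(T))^\top X,\qquad
\bar\varphi_j=\E\,b^\top\Psi(T),\qquad
b^\top\Psi(T)=w_j(T)\,w_j(T^+).
\]

\emph{Step 3: size and zeros of $\Psi$.} Fix $t$ and the fraction on $A\setminus j$. Let the remaining fractions $t_{C_i},t_{B_i}$ range over the complex disc of radius $(1+1/\epsilon)/2>1$. On this polydisc, all inverses above are holomorphic and have norm at most $2/(1-\epsilon)=\kappa+1$. Both $w(T)$ and $w(T^+)$ are constant on $A$, because $b$ and every vector in the range of $J$ are. Thus
\begin{equation}\label{eq:sup}
|\Psi|\le(\kappa+1)^2/\sqrt a,\qquad |b^\top\Psi|\le(\kappa+1)^2/a.
\end{equation}

Suppose $t_{C_i}=t_{B_i}$ for some $i$. Then the span of $u_1,u_1',\dots,u_{i-1},u_{i-1}',u_i$ is invariant under both $T$ and $J$. It contains $b$, and hence $w(T)$. Its elements vanish on $A$, so $w_j(T)=0$ and $\Psi(T)=0$.

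\emph{Step 4: averaging one layer at a time.} Let $F$ be holomorphic and bounded by $M$ on the polydisc, and suppose it vanishes when $t_{C_i}=t_{B_i}$. Cauchy's estimates bound its second derivatives in these two variables by $KM$ on $[0,1]^2$, uniformly in the other variables. Given $t$, both fractions have mean $t$ and variance at most $1/(4r)$. In the Taylor expansion about $(t,t)$, the constant term is zero and the linear term has mean zero. Averaging over the two fractions therefore leaves a function bounded by $KM/r$.

This function is holomorphic in the remaining variables, on discs of the same radius. It still vanishes on each set $\{t_{C_l}=t_{B_l}\}$, $l\ne i$, on which $F$ vanished. The layers are independent given $t$, so we can apply this argument $d$ times to $\Psi$ and to $b^\top\Psi$. Combining the result with \eqref{eq:sup} and $|\Sigma|\le2$ proves both bounds.
\end{proof}

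\subsection{Lower Bounds}

We will append blocks of modalities that are independent of the chain and of each other, with covariance spectra in $[1-\epsilon,1+\epsilon]$. The signal will be
\begin{equation}\label{eq:pert}
f=(1-\zeta)f_0+f',\qquad f'\text{ linear},\quad\|f'\|\le\zeta<1.
\end{equation}
Assumption~\ref{as} continues to hold. Predictors add over independent blocks, so $\Delta_j$ depends only on the block containing $j$ and the part of the signal on that block.

\begin{lemma}[Cost of Missing the Last Group]\label{lem:miss}
In a model of the form \eqref{eq:pert}, every set $S$ of size at most $m$ satisfies
\[
v(C\cup A)-v(S)\ge\rho^{2d}\Bigl(1-\kappa\frac{|S\cap A|}{a}\Bigr)-\frac{\kappa^3m}{N}-8\zeta.
\]
\end{lemma}

\begin{proof}
Let $v_0$ be the utility for the signal $f_0$. Since $\|f-f_0\|\le2\zeta$, we have $|v-v_0|\le4\zeta$ on every set. Appended modalities do not affect $v_0$.

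For disjoint sets $Q,G$ in the chain, \eqref{eq:w} gives
\[
v_0(Q\cup G)-v_0(Q)=w_G^\top M^{-1}w_G,
\]
where $w$ is computed for $f_0$ at $Q$, and $M=\operatorname{Cov}(X_G\mid X_Q)$ satisfies $\kappa^{-1}I\preceq M\preceq\Sigma_{GG}$. The vector $w$ is constant on groups and has norm at most $\kappa$.

Taking $Q=C$ and $G=A$ shows that $|w_A|^2\le\rho^{2d}$. Adding only $S\cap A$ to $C$ thus gains at most $\kappa\rho^{2d}|S\cap A|/a$. At every $Q$, the coordinates of $w$ on the groups $B_i$ are at most $\kappa/\sqrt N$ in absolute value. Subsequently adding $S\cap\bigcup_iB_i$ gains at most $\kappa^3m/N$. Monotonicity of $v_0$ and Lemma~\ref{lem:chain} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof, constants may depend on $\kappa$ and $\eta$, and $c$ is chosen last. Since $m\ge q$, each hypothesis implies $q\ge d/c$. Set
\[
r=\Bigl\lfloor\frac q{2d}\Bigr\rfloor,\quad a=2\Bigl\lfloor\frac q4\Bigr\rfloor,\quad
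N=\Bigl\lceil\frac{3\kappa^3m}{\eta\rho^{2d}}\Bigr\rceil,\quad
\zeta=\frac{\eta\rho^{2d}}{24},\quad\nu=\frac\eta{3\kappa}.
\]
For small $c$ we have $r\ge q/(4d)$ and $a\ge q/4$. Also $|C\cup A|\le q$. By Lemma~\ref{lem:miss}, it suffices to construct a model of the form \eqref{eq:pert} in which
\begin{equation}\label{eq:goal}
\E|\hat S\cap A|\le\nu a.
\end{equation}

In cases (a) and (b), $m\delta/a\le4(4Kc)^d$. By decreasing $c$, we can therefore make $m\delta/(a\zeta^2)$ smaller than any prescribed positive constant, simultaneously for all $d$. In case (c), the same is true of $m\delta^2/(a\zeta^2)$. Each construction below appends $O(m)$ modalities, which gives the stated bound on $p$.

\medskip\noindent\emph{Part (a).} We first perturb the members of $A$ so that their intervals are easy to imitate. Let $\chi$ be a vector supported on $A$, with entries $\pm1$ there that sum to zero. Then $J\chi=0$. Give the chain the signal
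\[
(1-\zeta)f_0+s\,\chi^\top X,\qquad s=L\sqrt{\delta/a},
\]
where $L$ is a large constant.

Fix $j\in A$ and let $D$ indicate $R\setminus j$. For the signal $\chi^\top X$ we have $b=\chi$, and
\[
w(D)-\chi=-JDw(D)=-(I+JD)^{-1}JD\chi.
\]
This vector is constant on $A$ and has norm at most $\kappa|e_A^\top D\chi|$. Moreover
\[
\E_R(e_A^\top D\chi)^2=a^{-1}\E[t^2+(a-1)t(1-t)]\le1.
\]
It follows that $\E_R|w_j(D)-\chi_j|^2\le\kappa^2/a$. We also have $|(I+D^+J)^{-1}e_j-e_j|\le\kappa|Je_j|\le\kappa/\sqrt a$. Insert these bounds in \eqref{eq:res}, and use Lemma~\ref{lem:chain} for the contribution of $f_0$. For the combined signal, this gives
\[
\bigl(\E_R\|\Delta_j-s\chi_jX_j\|^2\bigr)^{1/2}\le\iota s,\qquad\iota=1/L+K/\sqrt a.
\]
Hence both $\sqrt{\bar\varphi_j}$ and $\|\psi_j\|$ lie in $[(1-\iota)s,(1+\iota)s]$. Taking $L$ large and $c$ small ensures that
\begin{equation}\label{eq:ratio}
0<\bar\varphi_j\le2s^2,\qquad1-\epsilon^2/4\le\|\psi_j\|^2/\bar\varphi_j\le1.
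\end{equation}

Now consider a block of two standard normal modalities $(Z,Z')$, with correlation $\lambda\in[0,\epsilon]$ and signal $s'Z$. The increment $\Delta_Z$ equals $s'Z$ or $s'(Z-\lambda Z')$, each with probability $1/2$. Therefore
\[
\bar\varphi_Z=s'^2(1-\lambda^2/2),\qquad\|\psi_Z\|^2=s'^2(1-3\lambda^2/4).
\]
As $\lambda$ varies, $\|\psi_Z\|^2/\bar\varphi_Z$ covers $[1-\epsilon^2/4,1]$. By \eqref{eq:ratio}, we can choose $\lambda$ and $s'^2\le4s^2$ so that both quantities equal those of $j$. By \eqref{eq:quant}, $H_Z^\tau=H_j^\tau$ for every $\tau$.

For each $j\in A$, append $k=\lceil m/(\nu a)\rceil$ such blocks. Then $ka\le2m/\nu$, and for small $c$,
\[
\|f'\|^2\le s^2a+4s^2ka\le\frac{9L^2m\delta}{\nu a}\le\zeta^2.
\]
Each $j$ and its $k$ imitators form a class. Permute the labels uniformly within each class. The input to an interval rule does not change, while each label belongs to $A$ with probability at most $1/(k+1)$. Averaged over labelings, $\E|\hat S\cap A|\le m/(k+1)\le\nu a$. Some labeling thus satisfies \eqref{eq:goal}.

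\medskip\noindent\emph{Part (b).} Append $Lm$ independent standard normal modalities, each with coefficient $s=\zeta/\sqrt{Lm}$, where $L$ is a large integer constant. Let $G=f-\E_R\mu_R$. For an appended modality $l$, we have $\Delta_l=sX_l$ and $\Pr(l\in R)=1/2$. Equations \eqref{eq:phi} and \eqref{eq:quant} give
\[
h_l^\tau(X)=2s\,(X_lG+\sigma z_\tau|X_l|).
\]
The variable $G$ is centered Gaussian, and
\[
\langle G,f\rangle=\E_R\|f-\mu_R\|^2\ge(1-\epsilon)\E_R|\beta_{R^c}|^2=\frac{1-\epsilon}2|\beta|^2\ge\frac{\|f\|^2}{2\kappa}.
\]
Since $\|f\|\ge1/2$, we get $\|G\|\ge1/(4\kappa)$. With $g_0=\nu/(12\kappa)$, it follows that $\Pr(|G|<g_0)\le\nu/3$.

For large $L$, Chebyshev's inequality shows that, with probability at least $1-\nu/3$, at least $m$ appended modalities exceed $1$ and at least $m$ lie below $-1$. When this happens and $|G|\ge g_0$, at least $m$ of them have score at least $2sg_0(1+\sigma z_\tau)$.

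For $j\in A$, equation \eqref{eq:basic} and Lemma~\ref{lem:chain} give $\E|h_j^\tau(X)|\le2(1+\sigma z_\tau)\sqrt{\delta/a}$. By Markov's inequality, $j$ reaches that score with probability at most
\[
\frac{\sqrt{Lm\delta/a}}{g_0\zeta}\le\frac\nu3,
\]
provided $c$ is small. Thus $\Pr(j\in\hat S)\le\nu$, which proves \eqref{eq:goal}.

\medskip\noindent\emph{Part (c).} Append $m$ independent standard normal modalities, each with coefficient $\zeta/\sqrt m$. Each has score at least $\omega\zeta/\sqrt m$. By \eqref{eq:basic} and Lemma~\ref{lem:chain}, members of $A$ have score at most $(1+\omega)\delta/\sqrt a$. Since $\omega\ge\eta$, this is strictly smaller when $c$ is small. No member of $A$ is selected.
\end{proof}

\subsection{Upper Bounds}

Rescale $X$ by a scalar so that $\kappa^{-1}I\preceq\Sigma\preceq I$. Predictors and scores are unchanged, and $|b|\le1$. Let $\vartheta=1-1/\kappa$. If $D$ indicates the coordinates of a coalition $R$, the Neumann series gives
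\begin{equation}\label{eq:neumann}
\beta(R)=\sum_{k\ge1}F_k(R),\qquad F_k(R)=\{D(I-\Sigma)\}^{k-1}Db,\qquad|F_k(R)|\le\vartheta^{k-1}.
\end{equation}
Each $F_k$ is a polynomial of degree at most $k$ in the membership indicators.

For a vector-valued set function $F$, define its M\"obius coefficients by $F(R)=\sum_{U\subseteq R}\widehat F(U)$, and put
\[
[F]_u=\Bigl(\sum_{|U|=u}|\widehat F(U)|^2\Bigr)^{1/2}.
\]

\begin{lemma}[Small Shapley Values Control Low-Order Coefficients]\label{lem:mobius}
Suppose $\bar\varphi_j\le1/n$, where $n\ge1$. For scalar or block modalities and every integer $u\ge1$, the function $R\mapsto\beta_j(R)$ satisfies
\[
[\beta_j]_u\le\{K(u+\log n)\}^{u+1}/\sqrt n.
\]
\end{lemma}

\begin{proof}
We first show that every $F$ of degree at most $k$, with $k\ge1$, satisfies
\begin{equation}\label{eq:markov}
[F]_u\le(6k)^{u+1}\bigl(\E_R|F(R)|^2\bigr)^{1/2}.
\end{equation}
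Let $P(t)$ be the vector of mixed derivatives $\partial_U$, $|U|=u$, of the multilinear extension of $F$ at $(t,\dots,t)$. Then $P$ has degree at most $k$, and $|P(0)|=[F]_u$. Given $t$, the products $\prod_{i\in U}(\mathbf 1_{i\in R}-t)$ are orthogonal. Hence
\[
\E_R|F(R)|^2\ge\int_0^1\{t(1-t)\}^u|P(t)|^2\,dt.
\]

Let $M=\max_{[0,1]}|P|$. Markov's polynomial inequality \citep{borwein1995}, applied to each one-dimensional projection, gives $|P'|\le2k^2M$ on $[0,1]$. So $|P|\ge M/2$ on a subinterval of length $1/(4k^2)$. On the middle half of that subinterval, $t(1-t)\ge1/(32k^2)$. The integral is therefore at least $M^2(32k^2)^{-u-1}$, which proves \eqref{eq:markov}.

The coefficient of $X_j$ in $\Delta_j$ is $\beta_j(R\cup j)$. Consequently
\[
\E_R|\beta_j(R)|^2\le\E_R|\beta_j(R\cup j)|^2\le\kappa\bar\varphi_j\le\kappa/n.
\]
Split \eqref{eq:neumann} at $k_0=\lceil\kappa(2u+2+\log n)\rceil$. Apply \eqref{eq:markov} to the $j$th component of the initial sum, and then to each remaining term. This gives
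\[
[\beta_j]_u\le(6k_0)^{u+1}\bigl(\sqrt{\kappa/n}+\kappa\vartheta^{k_0}\bigr)+\sum_{k>k_0}(6k)^{u+1}\vartheta^{k-1}.
\]
From $k_0$ onward, successive terms of the sequence $(6k)^{u+1}\vartheta^{k-1}$ have ratio at most $e^{-1/(2\kappa)}$. The last sum is thus at most $K(6k_0)^{u+1}\vartheta^{k_0}$. Since $\vartheta^{k_0}\le1/n$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: omitted modalities.} We claim that every omitted $j$ has $\bar\varphi_j\le1/n$. This is clear if its score is zero. Otherwise $m$ modalities were selected, and by \eqref{eq:basic} one of them, say $i$, has $\bar\varphi_i\le1/m$. This proves the claim for the mean rule. For the global upper rule, use
\[
(1+\omega)\bar\varphi_j\le H_j^\tau\le H_i^\tau\le(1+\omega)\sqrt{\bar\varphi_i}.
\]

Let $S$ be an optimal set of size at most $q$, and now write $A=S\setminus\hat S$. By monotonicity, $\Reg\le v(S)-v(S\setminus A)$. The coefficient $\widehat\beta_j(U)$ vanishes unless $j\in U$, and at most $q^{u-1}$ subsets of $S$ of size $u$ contain $j$. Lemma~\ref{lem:mobius} and Cauchy--Schwarz give, for $j\in A$,
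\begin{equation}\label{eq:xi}
\sum_{U\subseteq S,\ |U|\le d}|\widehat\beta_j(U)|\le\Xi:=\{K(d+\log n)\}^{d+1}\sqrt{q^{d-1}/n}.
\end{equation}

\emph{Step 2: Krylov vectors.} Suppose the modalities are scalar. Put $\Gamma=\Sigma_{SS}$ and regard all coefficient vectors as elements of $\mathbb R^S$. For $\lambda>0$, draw $Q\subseteq S$ with probability
\[
\lambda^{|Q|}\det\Gamma_{QQ}/\det(I+\lambda\Gamma).
\]
We use two known identities for this law:
\[
\Pr(U\subseteq Q)=\det\bigl[\lambda\Gamma(I+\lambda\Gamma)^{-1}\bigr]_{UU},\qquad
\E\,\beta(Q)=\lambda(I+\lambda\Gamma)^{-1}b_S.
\]
The first is the marginal kernel formula \citep{kulesza2012}. The second is Theorem 1 of \citet{mutny2020} applied to $b_S$. Taking expectations in the M\"obius expansion of $\beta(Q)$ yields
\[
\lambda(I+\lambda\Gamma)^{-1}b_S=\sum_{U\subseteq S}\widehat\beta(U)\,\lambda^{|U|}\det\bigl[\Gamma(I+\lambda\Gamma)^{-1}\bigr]_{UU}.
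\]

Both sides are rational in $\lambda$, so the identity holds on the complex disc $|\lambda|<1$. On $|\lambda|=1/2$, the determinant has modulus at most $2^{|U|}$. By Cauchy's estimate, its coefficient of $\lambda^{u-|U|}$ has modulus at most $2^u$. Comparing coefficients of $\lambda^u$ and using \eqref{eq:xi}, we obtain
\begin{equation}\label{eq:krylov}
|(\Gamma^{u-1}b_S)_j|\le2^u\,\Xi\qquad(j\in A,\ 1\le u\le d).
\end{equation}

\emph{Step 3: Chebyshev approximation.} Let $\mathsf T_d$ be the Chebyshev polynomial of the first kind, and set
\[
P(x)=\mathsf T_d\Bigl(\frac{\kappa+1-2\kappa x}{\kappa-1}\Bigr)\Big/\mathsf T_d\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr)=1-x\pi(x).
\]
The denominator equals $(\rho^{-d}+\rho^d)/2$, so $|P|\le2\rho^d$ on $[1/\kappa,1]$. All roots of $P$ lie in this interval, and $P(0)=1$. Hence the absolute values of its coefficients sum to at most $(1+\kappa)^d$.

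Let $y=\pi(\Gamma)b_S$. Then $\beta(S)-y=P(\Gamma)\beta(S)$. Since $v(S)\le1$ and $\pi$ has degree $d-1$, this identity and \eqref{eq:krylov} give
\[
|\Gamma^{1/2}(\beta(S)-y)|\le2\rho^d,\qquad|y_A|\le(2+2\kappa)^d\sqrt q\,\Xi.
\]
The quantity $\sqrt{v(S)-v(S\setminus A)}$ is the distance from $\mu_S$ to the linear span of $X_{S\setminus A}$. Setting the coordinates of $y$ in $A$ to zero shows that this distance is at most $2\rho^d+|y_A|$. This proves the scalar bound.

\emph{Step 4: block modalities.} Equations \eqref{eq:neumann} and \eqref{eq:xi} still apply. Define
\[
\Phi(z)=\sum_{U\subseteq S}z^{|U|}\widehat\beta_A(U).
\]
For $z\in[0,1]$, this is the mean of $\beta_A(Q)$ when $Q$ contains each member of $S$ independently with probability $z$. By \eqref{eq:neumann}, $\Phi$ is a sum over $k$ of polynomials of degree at most $k$, bounded by $\vartheta^{k-1}$ on $[0,1]$.

Let $\mathcal E$ be the interior of the Bernstein ellipse with foci $0,1$ and parameter $\vartheta^{-1/2}$. Bernstein's inequality says that a polynomial of degree at most $k$, bounded by one on $[0,1]$, is bounded by $\vartheta^{-k/2}$ on $\mathcal E$. Thus $|\Phi|\le K$ on $\mathcal E$. By \eqref{eq:xi}, the degree-$d$ Taylor polynomial $\Phi_d$ at zero satisfies $|\Phi_d|\le K^d\sqrt q\,\Xi$ there.

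Map $\mathcal E$ conformally onto the unit disc, fixing zero, and let $\varrho<1$ be the modulus of the image of $1$. The function $\Phi-\Phi_d$ vanishes to order at least $d+1$ at zero. The Schwarz lemma, applied to each one-dimensional projection, gives
\[
|\Phi(1)|\le|\Phi_d(1)|+\varrho^{d+1}\sup_{\mathcal E}|\Phi-\Phi_d|\le K\varrho^d+K^d\sqrt q\,\Xi.
\]
Finally, $\sqrt{v(S)-v(S\setminus A)}\le|\beta_A(S)|=|\Phi(1)|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In part (a), the condition $s<d+1$ makes Theorem~\ref{thm:lower}(a) applicable for every fixed $\eta$ and all large $q$. The condition $s>d$ makes the second term in Theorem~\ref{thm:upper} tend to zero.

For part (b), let $d_\gamma=\log(1/\gamma)/(2\log(1/\rho))$, so that $d_\gamma\to\infty$ and $d_\gamma=q^{o(1)}$. For the lower bounds, take $\eta=1/2$ and the largest $d$ with $\rho^{2d}/2>\gamma$. Then $d=d_\gamma+O(1)$, and Theorem~\ref{thm:lower} gives
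\[
m^\star>q(cq/d)^d=q^{(1-o(1))d_\gamma}.
\]
For the global upper rule, $\sigma z_\tau\ge1/2$ for all $m\ge q$ once $q$ is large, so part (c) of that theorem doubles the exponent.

For the upper bounds, take the least $d$ with $4\rho^d\le\sqrt\gamma$. Again $d=d_\gamma+O(1)$. Fix $\iota>0$ and let $n=\lceil q^{(1+\iota)d}\rceil$. The second term in Theorem~\ref{thm:upper} is at most $q^{-(\iota/2-o(1))d}$, which is eventually below $\rho^d$. The regret is then at most $9\rho^{2d}\le\gamma$, with $m=n$ for the mean rule and $m=n^2$ for the global upper rule. Since $\iota$ was arbitrary, the result follows.
\end{proof}

\end{document}
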